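# CONSISTENCY OF A SUPPORT DETECTOR VIA COUNTING UNIONS OF CELLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support $S$ of a distribution $\mu$ on $\mathbb{R}^d$ is estimated by the union of the balls of radius $\rho_n$ about $n$ independent observations. The error is measured by a distribution $\nu$ whose restriction to $S$ is absolutely continuous with respect to $\mu$. Devroye and Wise proved that the error tends to zero in probability when $\rho_n\to0$ and $n\rho_n^d\to\infty$, and with probability one under a further summability condition. Both theorems are derived here from a single union bound, which also gives an exponential inequality and removes the summability condition. Two examples show that the remaining conditions on $\rho_n$ are necessary if consistency is to hold for all such pairs $\mu,\nu$.

**1. Introduction.** Suppose that a machine is to be monitored, and that the only records available were made while it was working properly. We model these records as independent random vectors $X_1,\dots,X_n$ in $\mathbb{R}^d$, each with the unknown distribution $\mu$. A later reading, with distribution $\nu$, ought to raise an alarm if it falls outside the support of $\mu$. Devroye and Wise [4] raise the alarm when the reading is farther than $\rho_n$ from every record. Assuming that the restriction of $\nu$ to the support is absolutely continuous with respect to $\mu$, their main theorem [4, Theorem 1] states that this rule is consistent whenever $\rho_n\to0$ and $n\rho_n^d\to\infty$. Their proof separates the points about which a ball of radius $\rho_n$ has small $\mu$-measure from the other points, and estimates the two parts differently. Strong consistency [4, Theorem 2] takes a further argument and a further hypothesis.

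A shorter proof can be assembled from later work on the missing mass, that is, the total probability of those cells of a partition which contain no observation. Berend and Kontorovich [1] bound its expectation and give a version for totally bounded metric spaces, and McAllester and Ortiz [9] prove that it is concentrated about that expectation. For applications to unions of balls, see Kontorovich, Hendler and Menahem [6], Hanneke, Kontorovich, Sabato and Weiss [5], and Maurer [8]. This is the closest work, and the simplest route to the theorems of [4], that we know.

We keep the reduction to empty cells, but need neither the expectation of the missing mass nor its concentration. With $o(n)$ cells there are only $2^{o(n)}$ unions of cells, and a given union of substantial measure is missed with exponentially small probability. Union bounds of this kind are well known. Ours is the "Occam's razor" argument of Blumer, Ehrenfeucht, Haussler and Warmuth [2], and unions of cells are counted in the theory of histograms (see Lugosi and Nobel [7]). The form of the conclusion is modeled on a theorem of Devroye [3] for kernel density estimates. Our contribution is the observation that this count proves both consistency theorems of [4] at once, under the hypotheses of the first.

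The proof is given in the next section, where it is also compared with the missing mass argument. In § 3 we show that the conditions on the radii cannot be relaxed. The two-sample test of [4, § 4] is not considered.

**2. Detection from one further measurement.** Let $\|\cdot\|$ be the $L_p$ norm on $\mathbb{R}^d$, $1\le p\le\infty$, and let $X_1,X_2,\dots$ be independent with distribution $\mu$. The support $S$ of $\mu$ is the smallest closed set with $\mu(S)=1$. Given nonrandom radii $\rho_n>0$, the estimate of [4] is

$$S_n=\bigcup_{i=1}^n\{x:\|x-X_i\|\le\rho_n\}. \tag{1}$$

A new measurement, independent of the sample and with distribution $\nu$, is accepted as normal exactly when it lies in $S_n$. The conditional probability of a wrong decision, given the sample, is

$$L_n=\nu(S\,\Delta\,S_n).$$

Consistency means that $L_n\to0$ in probability, and strong consistency means that $L_n\to0$ with probability one.

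THEOREM. *Let $\mu$ and $\nu$ be Borel probability measures on $\mathbb{R}^d$ such that the restriction of $\nu$ to $S$ is absolutely continuous with respect to $\mu$. Suppose that*

$$\rho_n\to0 \tag{2}$$

*and*

$$n\rho_n^d\to\infty. \tag{3}$$

*Then for each $\varepsilon>0$ there is a $c>0$ such that $P\{L_n\ge\varepsilon\}\le e^{-cn}$ for all sufficiently large $n$. In particular, $L_n\to0$ in probability and with probability one.*

*Proof.* We may assume that every $X_i$ lies in $S$. For a positive integer $M$, put

$$K=S\cap[-M,M]^d,\qquad T=\{x:\operatorname{dist}(x,S)\le 1/M\}.$$

Since $S$ is closed, $T\setminus K$ decreases to the empty set as $M\to\infty$. Fix $M$ with $\nu(T\setminus K)<\varepsilon/2$. By absolute continuity, fix $\delta\in(0,1)$ such that $\nu(V)<\varepsilon/2$ for every Borel set $V\subset S$ with $\mu(V)<\delta$.

A grid of half-open cubes of side $\rho_n/d$ cuts $K$ into $m_n\le(2+2Md/\rho_n)^d$ cells, each of diameter at most $\rho_n$. By (3), $m_n=o(n)$. Let $V_n$ be the union of the cells that contain none of $X_1,\dots,X_n$. Every other cell is contained in $S_n$. By (2), $\rho_n\le1/M$ for large $n$, and then both $S$ and $S_n$ contain $K\setminus V_n$ and are contained in $T$. Hence

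$$L_n\le\nu(T\setminus K)+\nu(V_n).$$

Thus $L_n\ge\varepsilon$ forces $\mu(V_n)\ge\delta$: the sample misses some union of cells of $\mu$-measure at least $\delta$. There are at most $2^{m_n}$ such unions. Each is a nonrandom set, and is missed with probability at most $(1-\delta)^n$. Therefore, for all large $n$,

$$P\{L_n\ge\varepsilon\}\le 2^{m_n}(1-\delta)^n\le e^{m_n-\delta n}\le e^{-\delta n/2}. \tag{4}$$

These bounds are summable for every $\varepsilon>0$, so the Borel–Cantelli lemma gives $L_n\to0$ with probability one. Q.E.D.

The theorem contains Theorem 1 of [4], with the same hypotheses. It also contains Theorem 2 of [4], which assumes (2) and

$$\sum_{n=1}^\infty\exp(-\alpha n\rho_n^d)<\infty\quad\text{for all }\alpha>0. \tag{5}$$

Indeed, (5) implies (3). The converse fails, as the choice $\rho_n^d=(\log\log n)/n$, $n\ge3$, shows.

For comparison, the missing mass argument needs the same $K$, $T$, $\delta$ and cells, and continues as follows. If the cells have $\mu$-measures $p_j$, one computes

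$$E\{\mu(V_n)\}=\sum_j p_j(1-p_j)^n,$$

maximizes $t(1-t)^n$ to bound the sum by $m_n/(en)$ as in [1], and applies Markov's inequality. This gives consistency only, since the resulting bound is not summable. To reach strong consistency, one then either treats light and heavy cells separately and assumes (5), in the manner of [4], or invokes a concentration theorem such as that of [9]. The latter course also dispenses with (5), but imports an inequality whose proof is longer than the whole proof above. The first inequality in (4) replaces all of these steps, and it uses only independence and the subadditivity of probability.

**3. Two counterexamples.** Call a pair $(\mu,\nu)$ admissible if it satisfies the absolute continuity hypothesis of the theorem. That this hypothesis cannot simply be omitted is the subject of [4, § 3]. We show here that if either (2) or (3) fails, then the rule is inconsistent for some admissible pair.

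Suppose first that (2) fails, so that for some $a>0$ we have $\rho_n\ge a$ for infinitely many $n$. Let $\mu$ be the unit mass at the origin, and let $\nu$ be the unit mass at a point of norm $a$. The pair is admissible because $\nu(S)=0$, and $L_n=1$ for each such $n$.

Suppose next that (3) fails, so that for some $a>0$ we have $n\rho_n^d\le a$ for infinitely many $n$. Let $\mu=\nu$ be uniform on a cube of volume $2^{d+1}a$. Each ball in (1) has volume at most $(2\rho_n)^d$, so for each such $n$,

$$L_n=1-\mu(S_n)\ge1-\frac{n(2\rho_n)^d}{2^{d+1}a}\ge\frac12 .$$

Together with the theorem, these examples give the following.

COROLLARY. *For a nonrandom sequence of positive radii, these statements are equivalent:* (i) *conditions* (2) *and* (3) *hold;* (ii) *the rule is consistent for every admissible pair;* (iii) *the rule is strongly consistent for every admissible pair.*
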